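# Discovering Valuable Items Almost as Well as the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagine a pool of $n$ items whose values are jointly Gaussian and can be learned only by spending a budget on the items themselves, each at most once. The best way to spend the budget is given by a dynamic program over all posteriors. How close to it can an efficient algorithm come? We study this question for every prior mean, kernel and budget. Let $R^*(\sigma)$ be the expected regret of the optimal adaptive policy at noise level $\sigma$. For unit noise and prior variances at most one, we give a polynomial-time policy, GP-Plan, with expected regret $O(\log^4 n)\cdot\sup_{\sigma\ge1}R^*(\sigma)/\sigma^2+O(1/n)$. It is thus within a polylogarithmic factor of the optimal policy whenever the optimal regret grows at most linearly in the noise variance. The supremum cannot be dropped: unless NP $\subseteq$ BPP, no efficient policy is always within a factor $2^{\log^{1-\delta}n}$ of $R^*(1)$. GP-Plan uses $O(\log^2 n)$ batches and extends to hierarchical diversity objectives and non-uniform costs. The main tool is an inequality that compares any adaptive policy with its vector of selection probabilities, losing only $O(\log n)$.

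## 1. INTRODUCTION

A laboratory can afford to synthesize a limited number of compounds from a large library. Each compound it makes adds to the total value and also says something about similar compounds. Which should it make, and in what order? Vanchinathan et al. [23] call this problem *Adaptive Valuable Item Discovery* (AVID). It contains correlated bandits and the knapsack problem, and is a real-valued form of active search. They model the values by a Gaussian process (GP) and bound the regret of an upper confidence rule, GP-Select, in terms of a log-determinant of the kernel matrix.

Such a bound does not say how much better one could have done. The GP model determines an optimal policy, which looks ahead over the whole budget. It may buy a poor item for what that item reveals, or avoid learning about a region that has few items left. We show that GP-Select can trail it by a polynomial factor. Approximation algorithms that compete with optimal adaptive policies typically assume independent items, and so exclude the very correlations that make AVID learnable.

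We give an efficient policy that handles arbitrary Gaussian correlations. GP-Plan repeatedly plans the entire remaining budget by solving a concave program, and then carries out a small random part of the plan. Up to a polylogarithmic factor, it meets every regret bound that any policy can meet, provided the bound grows at most linearly in the noise variance (Theorem 1). The guarantee extends to diverse selection (Theorem 2) and to non-uniform costs (Theorem 3). We then show that without the proviso the problem is intractable (Theorem 4).

## 2. AVID: PRELIMINARIES

The items are $V=\{1,\dots,n\}$, with costs $c_v\in[1,\chi]$. The utility vector is $f\sim N(m,K)$, where $m$ and $K$ are known and $K_{vv}\le1$. A *policy* selects distinct items of total cost at most $B$, and may stop early. Selecting $v$ reveals $f(v)$ plus independent $N(0,\sigma^2)$ noise. A set $S$ has value
$$F_f(S)=\sum_{v\in S}f(v)+D(S),$$
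where the diversity term $D$ is zero except in Section 4. The *regret* $R_B$ is the largest value of a feasible set minus the value of the selected set. Expectations include the draw of $f$, so our guarantees are Bayesian. Those of [23] concern a fixed function of bounded RKHS norm.

**The Benchmark.** Let $R^*(\sigma)$ be the least expected regret of any policy at noise level $\sigma$, with no limit on computation. Our policy runs at $\sigma=1$, and we compare it with
$$\bar R=\sup_{\sigma\ge1}R^*(\sigma)/\sigma^2 .$$
If the largest prior variance is $\rho>1$, one can add artificial noise and rescale. This multiplies our bounds by at most $\rho$.

**Posteriors and Plans.** Write $f=m+X\theta$, with $X=K^{1/2}$ and $\theta\sim N(0,\mathbb I)$. The rows $\phi_v$ of $X$ have norm at most one. For $u\in\mathbb R^n_{\ge0}$ put $M(u)=\sum_v u_v\phi_v\phi_v^\top$. After a set $S$ has been observed, the posterior of $\theta$ is $N(a,\Sigma)$ with $\Sigma^{-1}=\mathbb I+M(1_S)$. The posterior mean of $f$ is $\mu=m+Xa$.

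A *plan* is a point of $P=\{w\in[0,1]^n:\langle c,w\rangle\le B\}$. For $g\in\mathbb R^n$ let
$$F_g(w)=\langle w,g\rangle+D(w),\qquad \Phi(g)=\max_{w\in P}F_g(w),$$
and let $x^*(g)$ be a measurable maximizer. With expectations under the current posterior, define
$$\Lambda(w)=\mathbb E\,\Phi(f)-F_\mu(w)\ge0,\qquad H=\mathbb E\big[X^\top x^*(f)(\theta-a)^\top\big]\Sigma^{-1}.$$
Thus $\Lambda(w)$ is the regret of following $w$ without further learning. By Gaussian integration by parts, $H$ is the Hessian of the convex function $a\mapsto\mathbb E\,\Phi(f)$, so it is symmetric and positive semidefinite. It weighs each direction by its influence on the best set. Finally, let
$$G=\operatorname{tr}(H\Sigma)=\mathbb E\langle x^*(f),f-\mu\rangle,\qquad \mathcal I(u)=\operatorname{tr}\Big(H\big(\Sigma-(\Sigma^{-1}+M(u))^{-1}\big)\Big).$$
Here $G$ measures the uncertainty that matters for the decision. The quantity $\mathcal I(u)$ is the part of it removed by observing each item $v$ with precision $u_v$.

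## 3. THE UNIFORM COST CASE

Let all costs be one, so that $\chi=1$, and let $B$ be an integer. For $\varepsilon\in(0,1)$ set
$$L=\lceil140\log(12n^2/\varepsilon)\rceil,\qquad N=L^2,\qquad \eta_t=\frac1{6\chi L^2}\Big(1+\frac1{2L}\Big)^{t-N}.$$

> **Algorithm 1: GP-Plan**
>
> Set $S=\emptyset$. Draw $t^*\in\{1,\dots,N\}$ with probabilities proportional to $\eta_t$. For $t=1,\dots,t^*$:
>
> 1. **Model update.** Compute $\mu$, $\Sigma$ and $H$.
> 2. **Planning.** Let $w_t$ maximize $F_\mu(w)+L\,\mathcal I\big(\eta_t(w-1_S)/3\big)$ over $w\in P$ with $w\ge1_S$.
> 3. **Rounding.** Round $w_t$ to a feasible set $T_t\supseteq S$ by Lemma 2.
> 4. **Item selection.** If $t=t^*$, select all of $T_t\setminus S$ and stop. Otherwise select each item of $T_t\setminus S$ independently with probability $\eta_t$, observe it, and add it to $S$.

The planning step is a concave maximization. Its bonus rewards a plan for what it teaches about the whole decision, whereas an upper confidence bonus rewards an item for its own variance.

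**Regret bounds.**

**Theorem 1.** *For every $m$, $K$ and $B$, GP-Plan runs in time polynomial in the input size and $1/\varepsilon$, uses at most $L^2$ batches, and satisfies*
$$\mathbb E R_B\le72L^4\bar R+8\varepsilon .$$

All proofs are in the Appendix. The central step is Lemma 4. It implies that if an adaptive policy at noise level $\sigma$ has expected regret $r$, and selects item $v$ with probability $w_v$, then
$$G+\Lambda(w)\le L\big(r+\mathcal I(w/\sigma^2)\big)+\varepsilon .$$
So while $G$ is much larger than $Lr$, some *non-adaptive* plan removes a sizeable part of $G$ at a proportionate price. The planning step finds such a plan without knowing the optimal policy.

**Interpretation of the Theorem.** There are three immediate consequences.

*Other algorithms' bounds are inherited.* Suppose some method, efficient or not, has expected regret at most $b(\sigma)$ on the instance, with $b(\sigma)/\sigma^2$ nonincreasing. Then $\bar R\le b(1)$. This covers square-root bounds, which are linear in $\sigma$, and logarithmic bounds, which are linear in $\sigma^2$.

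*The supremum is harmless when items can be repeated.* Suppose each item has $B$ identical copies. Averaging blocks of $\lceil\sigma^2\rceil$ copies simulates the first steps of the optimal unit-noise policy. Every step has nonnegative regret here, so $R^*(\sigma)\le\lceil\sigma^2\rceil R^*(1)$ and $\bar R\le2R^*(1)$.

*GP-Plan is near-optimal in the worst case over signal strengths.* The optimal regret for the utility $sf$ at unit noise is $sR^*(1/s)$. Hence $\bar R$ is at most the supremum of this regret over $s\in(0,1]$. For every instance, GP-Plan run with the scaled prior attains that worst case within the factor $72L^4$, plus $8\varepsilon$.

Optimism does not have the property in Theorem 1. Recall that GP-Select takes the unused item maximizing the posterior mean plus $\beta_t^{1/2}$ posterior standard deviations.

**Proposition 1.** *For every nondecreasing polylogarithmic schedule $\beta_t$, there are rank-one instances with $n=3B$ on which $\bar R=\tilde O(B^{1/4})$, while GP-Select has expected regret $\Omega(B^{1/2})$.*

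## 4. SELECTING DIVERSE SUBSETS

For an arbitrary submodular $D$, small regret against the best set is out of reach even when $f$ is known [7]. We treat the cluster-based measures of Lin and Bilmes [16], and allow the clusters to be nested. Let $\mathcal C$ be a family of subsets of $V$, any two of which are disjoint or nested, and let
$$D(S)=\sum_{C\in\mathcal C}d_C(|S\cap C|),$$
with each $d_C$ concave. We extend $D$ to plans by interpolating each $d_C$ linearly between integers. Algorithm 1 is unchanged.

**Theorem 2.** *With unit costs, Theorem 1 holds for every such $D$.*

The regret is measured against the best set itself, with no factor $1-1/e$.

## 5. NON-UNIFORM COSTS

Now let $c_v\in[1,\chi]$ and $D=0$. Rounding may have to discard one item, which adds a term to the bound.

**Theorem 3.** *With non-uniform costs, GP-Plan runs in polynomial time and satisfies*
$$\mathbb E R_B\le72\chi L^4\bar R+(4L+1)\,\mathbb E\max_vf(v)_++8\varepsilon .$$

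Both the cost ratio and the value of a single item also appear in the corresponding bound of [23].

## 6. THE LIMITS OF EFFICIENT POLICIES

It is natural to ask whether $\bar R$ can be replaced by $R^*(1)$. It cannot, even at the price of a factor larger than any power of $\log n$.

**Theorem 4.** *Fix $\delta\in(0,1)$ and consider instances with unit costs and $D=0$. Approximating $R^*(1)$ within a factor $2^{\log^{1-\delta}n}$ is NP-hard. Unless NP $\subseteq$ BPP, no polynomial-time policy satisfies $\mathbb E R_B\le2^{\log^{1-\delta}n}(R^*(1)+1)$ on all such instances.*

In the hard instances, each of many regions hides a few valuable items that are expensive to locate. Once found, they carry faint information about the other regions. The optimal policy searches a smallest family of regions that together reveal the rest, and finding that family is hard. Higher noise erases the faint information, which is why $\bar R$ remains attainable.

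## 7. RELATED WORK

**Gaussian process bandits** were analyzed by Srinivas et al. [20], whose argument was carried over to AVID in [23]. Ma and Scarlett [17] prove nearly tight minimax lower bounds for general kernels when items can be repeated. Gaucher [11] obtains minimax rates without repetition under Lipschitz and margin conditions. These are worst-case rates, and do not compare with the optimal policy for a given prior.

**Active search** was given its Bayesian formulation by Garnett et al. [10]. Jiang et al. [14] show that for general priors no efficient policy obtains a constant fraction of the optimal expected utility. Theorem 4 concerns explicit Gaussian priors and regret. Singhvi et al. [19] show that greedy selection is optimal to first order in an isotropic model with fresh random candidates in each round.

**Stochastic knapsacks and budgeted learning** admit constant-factor approximations to the value of the optimal adaptive policy [5, 12, 13]. In these works different items or arms evolve independently.

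**Information-seeking policies** include the knowledge gradient [9], information-directed sampling [18], regret minimization by experimental design [24], and the decision–estimation framework [8]. Our planning rule shares their idea of trading regret against information. The example in Proposition 1 is in the spirit of [15].

**Techniques.** Hessians of Gaussian-smoothed maxima are used in online learning [1]. The second half of the proof of Lemma 4 is related to the study of multiple peaks of Gaussian fields [3]. Lemma 2 is dependent rounding [21], and the construction in Lemma 5 adapts swap rounding [4]. Theorem 4 combines the hardness result of [6] with the secret sharing scheme of [2]. To our knowledge, Lemma 4 and the four theorems are new.

## 8. CONCLUSIONS

For Gaussian priors with arbitrary correlations, a short sequence of concave programs matches the benchmark $\bar R$ of the optimal adaptive policy up to a polylogarithmic factor. Matching $R^*(1)$ on all instances is intractable. We have not optimized the constants or the power of the logarithm. We also do not know whether the linear dependence on the cost ratio and on the signal-to-noise ratio is necessary.

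## APPENDIX

### Proof of Theorems 1, 2 and 3

We prove the three theorems together. Either all costs are one, and we set $\nu=0$, or $D=0$, and we set $\nu=\mathbb E\max_vf(v)_+$. We count $V$ as a cluster. The first two lemmas are combinatorial.

**Lemma 1 (exchanges).** *For $x,x'\in P$ one can write $x'-x=\sum_ie_i$ so that the following hold.*

*(a) Each $e_i$ has at most one positive and at most one negative entry, and these agree in sign with $x'-x$. If it has both, then $\langle c,e_i\rangle=0$. Different $e_i$ have different supports.*

*(b) If the random numbers $\lambda_i\in[0,1]$ all have mean $p$, then $x_\lambda=x+\sum_i\lambda_ie_i$ lies in $P$, and $\mathbb EF_g(x_\lambda)\ge(1-p)F_g(x)+pF_g(x')$ for every fixed $g$.*

**Proof:** Give item $v$ the balance $c_v(x'_v-x_v)$. Visit the clusters in order of increasing size. While a cluster contains balances of opposite signs, cancel two against each other until one vanishes, and record the corresponding change of $x$ as an exchange. Each balance left at the end gives an exchange with one entry. This proves (a).

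After a cluster is visited, its remaining balances share a sign. So all exchanges that alter its total cost do so in the same direction. Its total under $x_\lambda$ therefore lies between its totals under $x$ and $x'$. The same holds for each coordinate, so $x_\lambda\in P$. Between the two totals, $d_C$ lies above its chord. Taking expectations proves (b). ∎

**Lemma 2 (rounding).** *Given $w\in P$ with $w\ge1_S$, one can efficiently draw $\tilde w\in\{0,1\}^n$ with*
$$\mathbb E\tilde w=w,\qquad\mathbb ED(\tilde w)=D(w),\qquad\operatorname{Cov}(\tilde w)\preceq2\operatorname{diag}(w-1_S).$$
*The support of $\tilde w$ becomes a feasible set $T\supseteq S$ after at most one item is deleted. With unit costs no deletion is needed.*

**Proof:** While two fractional coordinates remain, take a minimal cluster containing at least two, and choose two of them. Move them by a mean-zero step that preserves cost and makes one of them integral. If a last fractional coordinate remains, round it without bias, and delete that item from $T$ if it breaks the budget. With unit costs and integer $B$ it never does.

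A cluster whose total changes in a step has only one fractional coordinate. With unit costs its total thus stays in an interval where $d_C$ is affine, so $D$ is a martingale. Each increment $y$ has at most two nonzero entries, so $yy^\top\preceq2\operatorname{diag}(y_v^2)$. Summing over the martingale increments gives $\operatorname{Cov}(\tilde w)\preceq2\operatorname{diag}(w_v(1-w_v))$, which implies the claim. ∎

With unit costs, Lemma 2 shows that $\Phi(f)$ is the value of the best set. In general $\Phi(f)$ exceeds that value by at most $\max_vf(v)_+$.

We will use the following identity. If $\zeta$ is centered and jointly Gaussian with $\theta$, then $\mathbb E[\zeta\mid\theta]=\operatorname{Cov}(\zeta,\theta)\Sigma^{-1}(\theta-a)$, and hence
$$\mathbb E\langle x^*(f),X\zeta\rangle=\operatorname{tr}\big(H\operatorname{Cov}(\zeta,\theta)\big).\tag{1}$$

**Lemma 3 (information).**

*(a) $\mathcal I$ is concave, and $0\le\mathcal I\le G\le n$.*

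*(b) If $M(u')\preceq M(u)+\alpha\Sigma^{-1}$ with $\alpha\ge0$, then $\mathcal I(u')\le\mathcal I(u)+\alpha G$.*

*(c) Observing a fixed batch $A$ lowers $G$ by $\mathcal I(1_A)$ in expectation.*

*(d) If a random $h\ge0$ has mean $u$ and covariance at most $2\operatorname{diag}(u)$, then $\mathbb E\,\mathcal I(h)\ge\mathcal I(u/3)$.*

**Proof:** (a) Matrix inversion is operator convex and decreasing, and $G\le\sum_v\mathbb E|f(v)-\mu(v)|\le n$.

(b) We have $\Sigma^{-1}+M(u')\preceq(1+\alpha)(\Sigma^{-1}+M(u))$. Therefore $(\Sigma^{-1}+M(u'))^{-1}\succeq(\Sigma^{-1}+M(u))^{-1}-\alpha\Sigma$.

(c) If $a'$ is the new posterior mean, the new $G$ has expectation $\mathbb E\langle x^*(f),X(\theta-a')\rangle$. Apply (1), using $\operatorname{Cov}(\theta-a',\theta)=(\Sigma^{-1}+M(1_A))^{-1}$.

(d) Let $Y=X\Sigma^{1/2}$, whose rows have norm at most one. Put $A=Y^\top\operatorname{diag}(h)Y$ and $\bar A=\mathbb EA$. Then $\mathcal I(h)=\operatorname{tr}(JA(\mathbb I+A)^{-1})$, where $J=\Sigma^{1/2}H\Sigma^{1/2}\succeq0$. By the Schur product theorem,
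$$\mathbb EA^2-\bar A^2=Y^\top\big(\operatorname{Cov}(h)\circ YY^\top\big)Y\preceq2\bar A.$$
For symmetric $Q$, expanding $(\mathbb I-Q(\mathbb I+A))\,A(\mathbb I+A)^{-1}(\mathbb I-(\mathbb I+A)Q)\succeq0$ gives
$$A(\mathbb I+A)^{-1}\succeq QA+AQ-Q(A+A^2)Q.$$
With $Q=(3\mathbb I+\bar A)^{-1}$, the right side has expectation at least $\bar A(3\mathbb I+\bar A)^{-1}$. Taking the trace against $J$ proves (d). ∎

The next lemma is the main step. It compares the output of an adaptive policy with a second solution that is independent of everything the policy saw.

**Lemma 4 (adaptivity).** *Let $\theta\sim N(a,\Sigma)$ with $0\prec\Sigma\preceq\mathbb I$. Suppose that, given a $\sigma$-field $\mathcal F$, the law of $\theta$ is $N(a',\Sigma')$ with $\Sigma'\preceq\Sigma$. Let $z\in P$ be $\mathcal F$-measurable, and put*
$$r=\mathbb E[\Phi(f)-F_f(z)],\qquad\iota=\mathbb E\operatorname{tr}\big(H(\Sigma-\Sigma')\big).$$
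*Then $G+\Lambda(\mathbb Ez)\le L(r+\iota)+\varepsilon$, where $H$, $G$ and $\Lambda$ refer to $N(a,\Sigma)$.*

**Proof:** *Step 1: a second good solution.* Given $\mathcal F$ and $\theta$, draw $\zeta\sim N(0,\Sigma-\Sigma')$, and set $\theta'=a+(\theta-a')+\zeta$. Given $\mathcal F$, the law of $\theta'$ is $N(a,\Sigma)$. So $\theta'$ is independent of $\mathcal F$. Let
$$f'=m+X\theta',\qquad z'=x^*(f'),\qquad\xi=f-\mu,\qquad\xi'=f'-\mu.$$
We have $f'-f=X\zeta-X(a'-a)$. The vector $a'-a$ is centered and independent of $z'$. Applying (1) to $(\theta',\zeta)$ conditionally on $\mathcal F$ gives $\mathbb E\langle z',f'-f\rangle=\iota$. Consequently
$$\mathbb EF_f(z')=\mathbb E\Phi(f)-\iota,\qquad\mathbb E\langle z',\xi\rangle=G-\iota,\qquad\mathbb E\langle z'-z,\xi'\rangle=G.\tag{2}$$
The last equality uses the independence of $z$ and $\xi'$.

*Step 2: the two solutions are far apart.* Write $z'-z=\sum_ie_i$ by Lemma 1. Let $s_i=\|\Sigma^{1/2}X^\top e_i\|\le2$ and $\Delta=\mathbb E\sum_is_i$. Put $\beta^2=2\log(12n^2/\varepsilon)$.

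The $e_i$ lie on distinct lines from a fixed list of at most $n^2$ lines. On each fixed line of nonzero variance, the standardized projection of $\xi$ is a standard normal $Z$, and $\mathbb E(|Z|-\beta)_+\le e^{-\beta^2/2}$. Since $|\langle e_i,\xi\rangle|\le\beta s_i+2(|Z|-\beta)_+$ for the $Z$ belonging to the line of $e_i$,
$$\mathbb E|\langle z'-z,\xi\rangle|\le\beta\Delta+\varepsilon/6=:\Gamma .$$
The same bound holds for $\xi'$. With (2) this gives
$$G\le\Gamma,\qquad\mathbb E\langle z',\xi\rangle\le\Gamma,\qquad\mathbb E\langle z,\xi\rangle\le2\Gamma.\tag{3}$$
Concavity of $D$ gives $\Lambda(\mathbb Ez)\le r+\mathbb E\langle z,\xi\rangle$. Hence
$$G+\Lambda(\mathbb Ez)\le r+3\Gamma.\tag{4}$$

*Step 3: two good solutions cannot be too far apart.* Let $\xi''$ be a copy of $\xi$ independent of everything so far. Let $s=1/(8\beta)$ and $\tilde f=\mu+\sqrt{1-s^2}\,\xi+s\xi''$, which has the law of $f$. Set $\lambda_i$ to $1$, $1/2$ or $0$ according as $\langle e_i,\xi''\rangle$ is positive, zero or negative, and let $\tilde z=z+\sum_i\lambda_ie_i\in P$.

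Averaged over $\xi''$, each $\lambda_i$ has mean $1/2$. Also $\mathbb E\langle\tilde z,\xi''\rangle=\mathbb E\sum_i\langle e_i,\xi''\rangle_+=\Delta/\sqrt{2\pi}$. Lemma 1(b), together with (2), (3) and $1-\sqrt{1-s^2}\le s^2$, now yields
$$\mathbb E\Phi(f)\ge\mathbb EF_{\tilde f}(\tilde z)\ge\mathbb E\Phi(f)-\frac{r+\iota}2-\frac32s^2\Gamma+\frac{s\Delta}{\sqrt{2\pi}}.$$
Multiplying by $8\sqrt{2\pi}\,\beta^2$ gives $\beta\Delta\le11\beta^2(r+\iota)+\Gamma/2$. Thus $\Gamma\le22\beta^2(r+\iota)+\varepsilon/3$. Insert this in (4) and use $L\ge70\beta^2$. ∎

From now on, let the algorithm run for all $N$ rounds, always subsampling. Since $t^*$ is independent of this run, the true output has the law of $T_{t^*}$, jointly with $f$. Let $S_t$ be the selected set after round $t$. Let $g_t$ and $\ell_t$ be the expectations of $G$ and $\Lambda(w_t)$ in round $t$, with $g_{N+1}$ referring to the final posterior. Put
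$$\bar\eta=\sum_{t=1}^N\eta_t=(2L+1)(\eta_N-\eta_0),\qquad Q=\sum_{t=1}^N\eta_t\ell_t.$$
As $\eta_0/\eta_N\le e^{-L/3}\le\min(1/2,\varepsilon/n)$, we have
$$\frac1{6\chi L}=L\eta_N\le\bar\eta\le3L\eta_N\le\frac1{2L}.\tag{5}$$
Given the history, $T_t$ is independent of $f$. Lemma 2 and Jensen's inequality therefore give
$$\mathbb E[\Phi(f)-F_f(T_t)]\le\ell_t+\nu.\tag{6}$$

The output of the optimal policy need not contain the items we have already selected. The last lemma repairs this while keeping most of its value and its information.

**Lemma 5 (repair).** *Fix $t$. Let $T^\circ$ be the output of any policy run on the same $f$ with independent noise. From the two runs before round $t$ and some extra coins, one can construct $z\in P$ with $z\ge1_{S_{t-1}}$ such that*
$$\mathbb E[\Phi(f)-F_f(z)]\le\mathbb E[\Phi(f)-F_f(T^\circ)]+Q+\nu,$$
*and such that $M(1_{T^\circ})\preceq2M(z)+\chi L\,\mathbb I$ except with probability $ne^{-L/11}$.*

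**Proof:** Start from $z_0=1_{T^\circ}$. For $j=1,\dots,t-1$, decompose $1_{T_j}-z_{j-1}$ by Lemma 1. Apply an exchange that raises item $v$ exactly when the algorithm's coin selects $v$ in round $j$. Apply an exchange that raises no item according to a fresh coin of bias $\eta_j$. Call the result $z_j$, and let $z=z_{t-1}$.

By induction $z_j\ge1_{S_j}$. Indeed, raised items lie in $T_j\setminus S_{j-1}$, newly selected items are raised to one, and lowered items lie outside $T_j\supseteq S_j$. The coins of round $j$ are independent of $f$, $z_{j-1}$ and $T_j$. By Lemma 1(b) and (6), round $j$ adds at most $\eta_j(\ell_j+\nu)$ to the expected regret. This proves the first claim.

For the second we use the matrix Freedman inequality [22]. It states that if symmetric $n\times n$ martingale differences have largest eigenvalue at most $b$, and predictable quadratic variation of norm at most $v$, then their sum has an eigenvalue of at least $y$ with probability at most $n\exp\big(-\frac{y^2/2}{v+by/3}\big)$.

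Condition on $f$ and $T^\circ$, and let $W=M(1_{T^\circ})+\chi L\,\mathbb I$. For each coin $k$, let $u_k\ge0$ be the vector of amounts that its exchanges would remove from items of $T^\circ$. Then $\|u_k\|_1\le\chi$, and the $u_k$ of one round sum to at most $1_{T^\circ}$. So the predictable matrices $A_k=W^{-1/2}M(u_k)W^{-1/2}$ satisfy $A_k\preceq\mathbb I/L$, and sum to at most $\mathbb I$ in each round.

The sum of the $A_k$ over successful coins thus has compensator at most $\bar\eta\,\mathbb I\preceq\mathbb I/4$, and predictable quadratic variation at most $\mathbb I/(4L)$. Take $y=1/4$. Except with probability $ne^{-3L/32}\le ne^{-L/11}$, the total removed vector $u$ satisfies $M(u)\preceq W/2$. Since $1_{T^\circ}\le z+u$, the claim follows. ∎

We can now prove the theorems.

*One round.* Fix $t$. Write $\eta=\eta_t$ and $S=S_{t-1}$, and let $\mathcal H$ be the history before round $t$. Let $U(w)=\mathcal I(\eta(w-1_S)/3)$.

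Apply Lemma 5 to an optimal policy for noise variance $\sigma^2=6/\eta$. Its expected regret against $\Phi$ is at most $6\bar R/\eta+\nu$. So the repaired plan $z$ has expected regret
$$r_t\le6\bar R/\eta+Q+2\nu.\tag{7}$$
Let $\mathcal F$ be generated by $\mathcal H$, that policy's run and the extra coins. Given $\mathcal F$, the law of $\theta$ is Gaussian with precision $\Sigma^{-1}+M(\eta1_{T^\circ}/6)$. The plan $w=\mathbb E[z\mid\mathcal H]$ is feasible in step 2. Lemma 4, applied conditionally on $\mathcal H$, gives
$$G+\Lambda(w)\le L\,\mathbb E\big[\Phi(f)-F_f(z)+\mathcal I(\eta1_{T^\circ}/6)\,\big|\,\mathcal H\big]+\varepsilon.\tag{8}$$
Recall that $\Sigma^{-1}=\mathbb I+M(1_S)$. Outside the exceptional event $\mathcal E$ of Lemma 5,
$$M(\eta1_{T^\circ}/6)\preceq M\big(\eta(z-1_S)/3\big)+\alpha\Sigma^{-1},\qquad\alpha=\eta\chi L/6.$$
By Lemma 3(a) and (b),
$$\mathbb E[\mathcal I(\eta1_{T^\circ}/6)\mid\mathcal H]\le U(w)+\alpha G+n\Pr(\mathcal E\mid\mathcal H).\tag{9}$$
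The planning step minimizes $\Lambda-LU$. We allow it an error of $\varepsilon$ in expectation, so up to this error
$$\Lambda(w_t)-LU(w_t)\le\Lambda(w)-LU(w).\tag{10}$$

It remains to show that the bonus is actually earned. Let $\tilde w$ be the rounding of $w_t$. Obtain $h$ by keeping each entry of $\tilde w-1_S$ with probability $\eta$, using the algorithm's coins and one more coin for a deleted item. Then $h$ has mean $u=\eta(w_t-1_S)$ and covariance $\eta^2\operatorname{Cov}(\tilde w)+(1-\eta)\operatorname{diag}(u)\preceq2\operatorname{diag}(u)$. It differs from the indicator of the selected batch with probability at most $\eta$. Writing $G'$ for the next value of $G$, Lemma 3(c) and (d) give
$$U(w_t)\le G-\mathbb E[G'\mid\mathcal H,w_t]+\eta G.\tag{11}$$
Our parameters satisfy $L(\alpha+\eta)\le1/2$ and $Ln^2e^{-L/11}\le\varepsilon$. Combining (8)–(11) and taking expectations,
$$\tfrac12g_t+\ell_t\le Lr_t+L(g_t-g_{t+1})+3\varepsilon.\tag{12}$$

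*Summing the rounds.* Since $L(\eta_t-\eta_{t-1})\le\eta_t/2$ and $g_1\le n$,
$$L\sum_t\eta_t(g_t-g_{t+1})\le L\eta_0n+\tfrac12\sum_t\eta_tg_t.$$
Multiply (12) by $\eta_t$, sum over $t$, and use (7). This gives
$$Q\le6L^3\bar R+L\bar\eta(Q+2\nu)+L\eta_0n+3\varepsilon\bar\eta.$$
By (5), $L\bar\eta\le1/2$, and therefore $Q/\bar\eta\le72\chi L^4\bar R+4L\nu+8\varepsilon$. By (6) and the law of $t^*$, we have $\mathbb ER_B\le Q/\bar\eta+\nu$. This is the bound in all three theorems.

*Running time.* We work in the usual real-arithmetic model. Computing $x^*$ is a linear program. The function $\mathcal I$ depends on $H$ only through $J=\mathbb E[\Sigma^{1/2}X^\top x^*(f)\,\omega^\top]$, where $\theta=a+\Sigma^{1/2}\omega$. Since $\|\Sigma^{1/2}X^\top x^*(f)\|\le n$, an average of $k$ samples has expected Frobenius error at most $n^{3/2}/\sqrt k$. Projecting onto the positive semidefinite cone does not increase this error, and keeps the objective concave. The objective then has expected uniform error at most $Ln^2/\sqrt k$. With $k=\lceil16L^2n^4/\varepsilon^2\rceil$ and a convex solver of accuracy $\varepsilon/2$, we obtain the accuracy assumed in (10). ∎

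### Proof of Proposition 1

Let $Z\sim N(0,1)$ and $b=\beta_B^{1/2}+\log B$. Take $B$ items of value $Z/\sqrt B$, another $B$ of value $-Z/\sqrt B$, and $B$ *probes* of value $Z-b$. The best set has expected value $\sqrt B\,\mathbb E|Z|+o(1)$.

If $\sigma^2\le\sqrt B$, select $k=\lceil\sigma B^{1/4}\rceil$ probes and then follow the sign of the posterior mean of $Z$. The expected regret is at most $k(b+1)+\sqrt B\sigma^2/k+o(1)$. If $\sigma^2>\sqrt B$, selecting nothing has expected regret $O(\sigma^2)$. Hence $\bar R=O(bB^{1/4})$.

Now consider GP-Select with the probes forbidden. Its final posterior mean of $Z$ is $N(0,1/2)$, so its expected value falls short of $\sqrt B\,\mathbb E|Z|$ by at least $(1-2^{-1/2})\sqrt{2B/\pi}$. By Doob's inequality, the posterior mean stays below $\log B$ except with probability $\log^{-2}B$. While it does, every probe has a negative index and some other unused item has a nonnegative one, so the unrestricted algorithm makes the same choices. The shortfall is at most $2\sqrt B|Z|$. By Cauchy–Schwarz, the exceptional event accounts for only $O(\sqrt B/\log B)$ of its expectation. ∎

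### Proof of Theorem 4

Notation in this proof is local. Consider a formula of binary AND and OR gates with $\ell$ nodes, whose leaves are labeled by $q\le\ell$ variables. Dinur and Safra [6] show that for every fixed $\delta'>0$ it is NP-hard to distinguish the following cases, where $\gamma=2^{\log^{1-\delta'}\ell}$.

* **Yes:** some set of at most $k$ variables satisfies the formula.
* **No:** every satisfying set has more than $\gamma k$ variables.

Fix $\delta'<\min(\delta,1/2)$. We may assume that $\ell$ is large. Put
$$J=\ell^{50},\quad s=\ell^{-17},\quad h=\lceil\log J\rceil,\quad\tau=\lfloor\sqrt{2\log J}\rfloor-2,\quad\psi=e^{5\sqrt{2\log J}}=\ell^{o(1)}.$$
A standard normal exceeds $\tau+1$ with probability at least $h^2/J$. Its tail probability at $\tau-2$, and its density beyond $\tau-2$, are at most $\psi/J$.

**Construction.** Each variable $i$ has a *region* of $J$ *sites*. Each site $a$ has a *block* of independent standard normals: $Z_a$, and one $W_{a,g}$ for each AND gate $g$.

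Give the root of the formula the value $Z_a/\ell$. An OR gate passes its value to both children. An AND gate $g$ with value $x$ passes $x+W_{a,g}$ to one child and $-W_{a,g}$ to the other. The value reaching leaf $l$ is the *share* $Y_{a,l}$. For a set $U$ of variables, the shares have two properties.

* (S1) If $U$ is satisfying, then $Z_a/\ell$ is a sum of at most $\ell$ shares with labels in $U$. This follows by induction over the true nodes.
* (S2) If $U$ is not satisfying, then the shares with labels in $U$ reduce the variance of $Z_a$ by at most $1/\ell$.

To see (S2), add one to $Z_a$ and pass the change down through false nodes only, changing each $W_{a,g}$ by $0$ or $-1/\ell$. This direction has squared norm at most $1+1/\ell$ and leaves the shares with labels in $U$ fixed. So the conditional variance of $Z_a$ is at least $(1+1/\ell)^{-1}$.

A site $a$ in region $i$ has $\ell^{40}$ *reference* items of value $(Z_a-\tau)/2$. For every site $b$ and every leaf $l$ labeled $i$, it also has $\ell^{40}$ items of value $(Z_a-\tau)/2+sY_{b,l}$. In addition, every block variable $\omega$ has $J$ *probes* of value $\omega-2h$. All variances are at most one, and $n=\ell^{O(1)}$. Take $B=n$. The regret is then the sum of $|f(v)|$ over negative items selected and positive items missed.

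Call an outcome *typical* if all block variables lie in $[-h,h]$ and every region has a site with $Z_a\ge\tau+1$. Then $|sY_{b,l}|\le s\ell h\le1/4$, and every probe has value in $[-3h,-h]$. Atypical outcomes have probability $\ell^{-\omega(1)}$. The regret has a polynomially bounded second moment, so events this rare contribute $o(1)$ to its expectation.

**The Yes case.** We may likewise assume that each average of $j$ fresh observations below is accurate to within $h/\sqrt j$. Consider the following policy.

1. In the at most $k$ regions of a satisfying set, probe each $Z_a$ exactly $100h^2$ times. This costs at most $300kJh^3$. In each of these regions, take a site with estimate at least $\tau+0.9$ and select all its items, which are positive. Comparison with the reference items gives each share with that region's label to within $2h/\ell^3$. By (S1), every $Z_b$ is now known to within $2h/\ell\le0.1$.

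2. Discard the sites with estimate below $\tau-1$. All their items are negative. The sites that remain have $Z_a\ge\tau-2$, so their expected number is at most $q\psi$. Probe $Z_a$ at each of them $J/\ell^2$ times, at expected total cost $o(J)$. The new estimates $\hat Z_a$ have error at most $h\ell^{-24}$.

3. If $|\hat Z_a-\tau|>3s\ell h$ at every remaining site, the sign of $\hat Z_a-\tau$ is the sign of all items of that site. Select accordingly, with no further regret.

4. Otherwise some $Z_a$ lies within $4h\ell^{-16}$ of $\tau$, which has probability at most $8h\psi\ell^{-15}$. In this case, probe every block variable $\ell^{12}$ times. This costs at most $3hJ\ell^{14}$, hence $o(J)$ in expectation. Every remaining site item now has an estimate with error at most $\Delta=2h\ell^{-22}$. Select those with a positive estimate.

A mistake in step 4 requires $|f(v)|\le\Delta$. There are $O(\ell^{43}J^2)$ site items, and the value of each has density $O(\psi/J)$ on $[-\Delta,\Delta]$. The expected loss is thus $O(\ell^{43}J\psi\Delta^2)=o(J)$. No variable needs more than its $J$ probes. Altogether,
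$$R^*(1)\le301\,kJh^3.\tag{13}$$

**The No case.** Call a site *hot* if $Z_a\ge\tau-1$, and *cold* otherwise. Take any policy, and give it the following extra information.

* When it selects a probe, reveal that probe's block.
* When it selects an item of site $a$, reveal block $a$. If $a$ is hot, *open* its region $i$ by revealing all shares labeled $i$. If $a$ is cold, reveal the block of the share occurring in the item, if there is one.

The revealed information determines the value of every selected item, so the noisy observations add nothing. Conditionally on it, the blocks remain independent and Gaussian.

Call the first revelation of a block *early* if the opened regions do not yet satisfy the formula. While block $a$ is unrevealed and the formula is unsatisfied, the conditional mean of $Z_a$ is a martingale with conditionally Gaussian increments. By (S2), their conditional variances sum to at most $1/\ell$. The exponential supermartingale bound shows that this mean reaches one with probability at most $e^{-\ell/2}$. While it is below one, an early revelation of $a$ is hot with conditional probability at most $\psi/J$. Therefore
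$$\mathbb E[\text{early hot revelations}]\le\frac\psi J\,\mathbb E[\text{revealed blocks}]+o(1).$$

On typical outcomes, each selected probe or cold item adds at least $1/4$ to the regret and reveals at most two blocks. Every other revealed block is hot. The expected number of revealed blocks is thus at most $8\,\mathbb ER_B+q\psi+o(1)$.

The set of all variables satisfies the formula. If every region is opened, the first satisfying set of opened regions has more than $\gamma k$ members, and each of them had an early hot revelation. Since $q\psi^2/J=o(1)$,
$$\gamma k\,\Pr(\text{all regions are opened})\le\frac{8\psi}J\,\mathbb ER_B+o(1).$$
If this probability is at least $1/2$, then
$$\mathbb ER_B\ge\gamma kJ/(20\psi).\tag{14}$$
Otherwise, with probability at least $1/2-o(1)$, the policy selects nothing from some site with $Z_a\ge\tau+1$. That site has at least $qJ\ell^{40}$ items, each worth at least $1/4$. Since $q>\gamma k$, (14) holds again.

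**Conclusion.** The bounds (13) and (14) differ by the factor $\gamma/(6020\,\psi h^3)$. As $\delta'<\min(\delta,1/2)$ and $n=\ell^{O(1)}$, this exceeds $4\cdot2^{\log^{1-\delta}n}$ for large $\ell$. This proves the first claim.

A policy with the stated guarantee would have expected regret at most half the bound (14) in the Yes case, and at least that bound in the No case. Its regret has polynomially bounded variance, so polynomially many simulations distinguish the two cases. This would place NP in BPP. ∎
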